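# Causal Inference When a Shared Exposure Is Rationed by an Unmeasured Priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an exposure is a shared resource, outcomes may depend on the proportion of subjects exposed, and the resource often goes to those ranked first by a judgment that nobody records. We show that such rationing can take the place of the assumption of no unmeasured confounding. We consider many groups of $n$ subjects who are i.i.d. given an unmeasured group state. In each group, a fixed number $k$ are exposed in order of an unmeasured priority. Under a completeness condition on the counterfactual data, the direct effect is nonparametrically identified if and only if $2\le k\le n-2$. In that range, the overall effect of every exposure reallocation scheme is also identified. No instrument, covariate or observed ranking is required. If in addition $n\ge5$, the true structure is the unique one with the least selection among all that fit the data, which yields a strongly consistent estimator. Without completeness, within-arm covariances still bound the confounding bias. For large homogeneous groups with monotone Lipschitz selection, we also find the minimax rate for the effect on the first subject turned away.

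## 1. Introduction

Observational studies of a shared resource face two difficulties. Subjects interfere with one another, and those who receive the resource are chosen for reasons that bear on their outcomes. Miles, Petersen and van der Laan (2019) addressed the first difficulty. They assumed stratified interference (Hudgens and Halloran, 2008), under which other subjects' exposures matter only through the proportion exposed. They then identified direct effects and the effects of *exposure reallocation schemes* (ERSs), which redistribute the observed number of exposures.

Their results require no unmeasured confounding. In their application, patients in Kenyan HIV clinics were shifted to nurse-based care, partly on the basis of clinical assessment. They caution that the benefit they found might reflect the selection of patients at lower risk.

The usual remedies are hard to apply here. A regression discontinuity analysis needs the score by which patients were ranked. A clinic's capacity is not a valid instrument, because it changes the proportion exposed and so affects outcomes directly. With independent exposures and unrestricted confounding, one is left with the bounds of Manski (1990).

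In this paper, we suppose that the observed allocation is itself a reallocation scheme: a group has $k$ slots, and fills them in order of an unrecorded priority. The cutoff for admission then varies with the competition, while the proportion exposed stays fixed. The cutoff is never observed, but it makes the records within a group dependent in a rigid way.

Under a completeness condition, we show that this dependence determines the joint law of the priority percentile and each counterfactual outcome, even when groups differ in unmeasured ways. Two exposed and two unexposed subjects per group suffice, and neither number can be lowered to one. The price, relative to Miles et al., is that many groups are needed. These may be successive enrollment sessions in one clinic.

Several lines of work are related. Sarvet, Laurendeau and Stensrud (2024) study rank-based allocation with dependent exposures, assuming no unmeasured confounding. De Chaisemartin and Behaghel (2020) and Lee et al. (2026) use randomized waiting lists or queues. Sørensen (2007) uses competitors' observed characteristics to correct for selection, and Diamond and Agarwal (2017) identify latent indices from observed characteristics in matching markets. We share their idea that competition is informative, but need no such characteristics. Graham (2008) uses excess between-group variance to identify social interactions. Karlsson and Krijthe (2023) use dependence within an environment to detect confounding.

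Our use of completeness and spectral arguments follows Hu and Schennach (2008) and Miao, Geng and Tchetgen Tchetgen (2018). Those approaches require several measurements of the latent variable, whereas we may observe a single outcome per subject. Results on grouped mixtures (e.g., Vandermeulen and Scott, 2019) recover a latent variable only up to relabeling, and here a relabeling can reverse the sign of the effect. The main task is therefore to separate the cutoff from the group state and to recover its scale and direction. To our knowledge, the resulting identification theorem is new.

## 2. Defining the Model & Target Parameters

### 2.1 The statistical and causal models

A group has $n$ subjects and $k$ slots, where $1\le k\le n-1$. Write $\ell=n-k$. Subject $i$ has covariates $W_i$, which may be absent, an exposure $A_i$ and an outcome $Y_i$. Let $\bar A$ be the proportion exposed. We posit the structural equations

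$$
\begin{aligned}
W_i&=f_W(\Theta,U_i),\qquad Z_i=f_Z(\Theta,U_i),\\
A_i&=I\{Z_i\text{ is among the }k\text{ smallest of }Z_1,\dots,Z_n\},\\
Y_i&=f_Y(W_i,A_i,\bar A,\Theta,U_i).
\end{aligned}\tag{1}
$$

The disturbances $U_i$ are i.i.d. and independent of the group state $\Theta$. The priority $Z_i$ has a continuous distribution given $\Theta$. None of $\Theta$, $U_i$, $Z_i$, or the ranking within an arm is observed.

Since $U_i$ and $\Theta$ enter both the priority and the outcome, the model permits unmeasured confounding by individual and group characteristics. Triage by clinical judgment is one example. First-come-first-served enrollment with informative arrival times is another.

Let $V_i$ be the percentile of $Z_i$ in its distribution given $\Theta$, as in Heckman and Vytlacil (2005). It is uniform and independent of $\Theta$. Define the counterfactual outcome and the counterfactual *record* by

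$$
Y_i^a=f_Y(W_i,a,k/n,\Theta,U_i),\qquad X_i^a=(W_i,Y_i^a).
$$

We rescale records to lie in $\mathcal X=[0,1]^d$. The data $O\in\mathcal X^n$ for a group are the $k$ exposed records followed by the $\ell$ unexposed records, each listed in order of subject index.

Let $\Lambda=(\Lambda^0,\Lambda^1)$, where $\Lambda^a$ is the law of $(V_i,X_i^a)$ given $\Theta$. It takes values in the set $\mathcal L$ of pairs of laws with a common $(V,W)$ marginal and uniform $V$. This set is compact and metrizable under weak convergence.

We call the law $M$ of $\Lambda$ the *structure*, and write $\mathbb P_M$ for the resulting law of $O$. Every law on $\mathcal L$ is a structure, as one sees by taking $\Theta=\Lambda$. Groups are *homogeneous* if $M$ is a point mass.

### 2.2 Interventions and causal estimands

Let $\psi^a=E(Y_i^a)$. The direct effect at the observed proportion exposed is $\psi^1-\psi^0$.

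An ERS is a distribution $g^*(a^n\mid W^n,V^n)$ on exposure vectors with exactly $k$ ones. Its overall effect parameter is

$$
\psi^{g^*}=\frac1n\sum_{i=1}^n\sum_{a^n}E\{Y_i^{a_i}g^*(a^n\mid W^n,V^n)\}.
$$

Examples include complete randomization, ranking by CD4 count, and schemes that combine covariates with the clinician's own ranking. These are population averages of the estimands of Miles et al., extended to allow dependence on the priority.

We also consider the *marginal effect* $\tau$, the mean of $Y^1-Y^0$ for the subject ranked $k+1$. This is the first subject turned away. All of these parameters are functionals of $M$.

## 3. Nonparametric Identification

Our condition requires that the records of $r$ subjects be informative about the latent variables.

**Assumption 1 (completeness of order $r$).** For every square-integrable $u$,

$$
E\{u(\Lambda,\max_{i\le r}V_i)\mid X^1_1,\dots,X^1_r\}=0\ \text{ a.s.}\quad\Longrightarrow\quad u=0\ \text{ a.s.},
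$$

and the same holds with $X^0$ in place of $X^1$ and $\min$ in place of $\max$.

For $r=1$, this is ordinary $L^2$-completeness of each counterfactual record for $(\Lambda,V)$. It holds if $X^a$ is an unknown one-to-one function of $(\Theta,V)$ plus independent noise whose characteristic function has no zeros. Appendix A verifies this and gives a model of varying case mix that is complete of order two. The assumption cannot hold when the whole record takes finitely many values. Theorems 3 and 5 below do not use it.

**Theorem 1.**

*(a) Suppose $\min(k,\ell)\ge2r$. If $M$ and $\tilde M$ satisfy Assumption 1 and $\mathbb P_M=\mathbb P_{\tilde M}$, then $M=\tilde M$. In particular, the direct effect, the marginal effect and every $\psi^{g^*}$ are identified.*

*(b) Suppose $\min(k,\ell)=1$. There are two homogeneous structures satisfying Assumption 1 with $r=1$ that have the same observed law and nonzero direct effects of opposite sign.*

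*Thus, under completeness of order one, the direct effect is identified if and only if $2\le k\le n-2$.*

Proofs are in Appendix B. Since part (a) identifies the value of every ERS, it also identifies which schemes are best. Rationing is essential to the result. If exposures were instead $A_i=I\{V_i\le k/n\}$, the law of $Y^1$ on $\{V>k/n\}$ would not enter the observed law at all.

To explain the result, we describe $\mathbb P_M$. For bounded functions $f$ and $g$ of $s$ records, let

$$
\begin{aligned}
p_f(\lambda,t)&=E\{f(X_1^1,\dots,X_s^1)\mid\Lambda=\lambda,\ V_1,\dots,V_s\le t\},\\
q_g(\lambda,t)&=E\{g(X_1^0,\dots,X_s^0)\mid\Lambda=\lambda,\ V_1,\dots,V_s>t\}.
\end{aligned}
$$

Let $\beta_0=\mathrm{Beta}(k,\ell+1)$ and $\beta_1=\mathrm{Beta}(k+1,\ell)$. These are the laws of the order statistics $V_{(k)}$ and $V_{(k+1)}$. Let $H_a=L^2(M\otimes\beta_a)$, with inner product $\langle\cdot,\cdot\rangle_a$. With primes denoting derivatives in $t$, put

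$$
Dp=p+\frac tk\,p',\qquad D^*q=q-\frac{1-t}{\ell}\,q'.
$$

**Lemma 1.** *For bounded functions $F$ of the exposed records and $G$ of the unexposed records,*

$$
\mathbb P_M(FG)=\langle Dp_F,q_G\rangle_0=\langle p_F,D^*q_G\rangle_1.\tag{2}
$$

Taking $F=1$ or $G=1$ shows that each arm alone is a mixture of i.i.d. samples. The two arms, however, are coupled through the differential operator $D$, whose singular values are

$$
\sigma_j=\{(1+j/k)(1+j/\ell)\}^{1/2},\qquad j=0,1,\dots.\tag{3}
$$

These constants are known and distinct. Variation due to the group state alone has singular value one. Variation of degree $j\ge1$ in the cutoff has singular value $\sigma_j>1$. Second moments therefore separate the two sources of dependence, and third moments determine the direction of the ranking.

Theorem 1 compares complete structures with each other. For estimation, we need to single out the truth among all structures. Enumerate the monomials on $\mathcal X^r$ as $f_1,f_2,\dots$, and define the *selection index*

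$$
\mathcal S(M)=\sum_{s\ge1}2^{-s}\left\{\|Dp_{f_s}-p_{f_s}\|_0^2+\|D^*q_{f_s}-q_{f_s}\|_1^2\right\}.
$$

It is always finite. It vanishes exactly when each counterfactual record is independent of the priority given $\Lambda$.

**Theorem 2.** *Suppose $M$ satisfies Assumption 1, $\min(k,\ell)\ge2r$ and $\max(k,\ell)\ge3r$. Then every other structure $\tilde M$ with $\mathbb P_{\tilde M}=\mathbb P_M$, complete or not, has $\mathcal S(\tilde M)>\mathcal S(M)$.*

When capacity varies between groups, one can also learn the effect of changing the proportion exposed. Let the capacity $K$ be random, with the $U_i$ independent of $(\Theta,K)$. Let $\Gamma$ be the law of $W_i$ given $\Theta$, which is the group's unobserved covariate distribution.

**Corollary 1.** *Suppose that for each $k$ in the support of $K$, the conditions of Theorem 1(a) hold given $K=k$, and $\Pr(K=k\mid\Gamma)>0$ a.s. Suppose also that $K$ is independent of $\Theta$ given $\Gamma$. Then, for each such $k$, the parameters $\psi^a$ and $\psi^{g^*}$ that would result from giving every group capacity $k$ are identified. Hence so are the spillover and overall effects that contrast these capacities.*

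The independence condition holds when capacity is randomized. In that case, rationing can replace the second stage of a two-stage randomized design. The condition also holds when $\Gamma$ determines $\Theta$, in the spirit of Altonji and Mansfield (2018), and then neither stage needs to be randomized.

We now drop completeness. Let $\nu_a=E(Y_i\mid A_i=a)$. Let $c_a$ be the covariance between the outcomes of two distinct subjects in arm $a$ of the same group.

**Theorem 3.** *Suppose $k,\ell\ge2$. Every structure satisfies*

$$
|\psi^1-\nu_1|\le2c_1^{1/(\ell+2)},\qquad|\psi^0-\nu_0|\le2c_0^{1/(k+2)}.
$$

*Neither exponent can be increased, even with a larger constant. If $\ell\ge3$, then also*

$$
|\tau-(\nu_1-\nu_0)|\le\left\{\frac{n(k+1)}{\ell-2}c_1\right\}^{1/2}+\left\{\frac{n(\ell-1)}{k}c_0\right\}^{1/2}.
$$

These bounds involve no sensitivity parameter, although group heterogeneity widens them. They also apply to rescaled residuals $Y^a-\bar Q(W,a)$, where $\bar Q(w,a)=E(Y\mid W=w,A=a)$. If these residuals are uncorrelated within arm $a$, then $\psi^a=E\{\bar Q(W,a)\}$. Under model (1), an observable condition can therefore certify the usual adjustment formula.

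## 4. Estimation & Inference

Suppose we observe groups $O_1,\dots,O_J$ whose states $\Lambda_1,\Lambda_2,\dots$ form a stationary ergodic sequence with marginal law $M$. Given the earlier data and $\Lambda_1,\dots,\Lambda_j$, group $j$ follows (1) with state $\Lambda_j$. This covers independent clinics, and also repeated sessions in one clinic with serially dependent conditions.

Enumerate the monomials on $\mathcal X^n$ as $F_1,F_2,\dots$. Let $\hat M_J$ minimize $\mathcal S(N)$ over all structures $N$ satisfying

$$
\left|\mathbb P_NF_s-\frac1J\sum_{j=1}^JF_s(O_j)\right|\le J^{-1/3},\qquad s=1,\dots,J.\tag{4}
$$

If no structure satisfies (4), choose $\hat M_J$ arbitrarily. Minimizing a penalty subject to approximate fit is a standard form of regularization. Theorem 2 supplies a penalty that selects the truth.

**Theorem 4.** *Under the conditions of Theorem 2, $\hat M_J$ converges weakly to $M$ almost surely. The substitution estimators of $\psi^0$ and $\psi^1$ are strongly consistent. So is that of $\psi^{g^*}$, for every ERS that is continuous at almost every $(W^n,V^n)$.*

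For independent groups, Theorem 3 also gives finite-sample confidence intervals without completeness. Both $\nu_a$ and $c_a+\nu_a^2$ are means of group-level statistics in $[0,1]$, so Hoeffding's inequality applies to them.

For large homogeneous groups, the marginal effect has an explicit estimator that accommodates binary outcomes. Let $\hat\nu_a$ be the mean outcome in arm $a$. Let $\hat c_a$ be the between-group sample variance of the arm-$a$ means, minus the average within-arm sample variance divided by the arm size. Writing $x^+=\max(x,0)$, define

$$
\hat\tau=\hat\nu_1-\hat\nu_0+\left(\frac{nk}{\ell}\hat c_1^+\right)^{1/2}+\left(\frac{n\ell}{k}\hat c_0^+\right)^{1/2}.
$$

For $B>0$, let $\mathcal C_B$ contain the homogeneous structures for which both functions $\mu_a(v)=E(Y^a\mid V=v)$ are nondecreasing and $B$-Lipschitz. Monotonicity says that subjects at lower risk are served first.

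**Theorem 5.** *Suppose the $J$ groups are independent, $k,\ell\ge2$, and $\epsilon\le k/n\le1-\epsilon$ for some $\epsilon>0$. There are positive constants $c$ and $C$, depending only on $B$ and $\epsilon$, such that*

$$
\sup_{\mathcal C_B}E|\hat\tau-\tau|\le C(J^{-1/4}+n^{-1/2})\quad(J\ge2),
$$

$$
\inf_{\tilde\tau}\sup_{\mathcal C_B}E|\tilde\tau-\tau|\ge cJ^{-1/4}\quad(J\ge1),
$$

*where the infimum is over all estimators.*

The minimax rate is thus $J^{-1/4}$ whenever $n\ge J^{1/2}$. The lower bound holds for every $n$, so in this class a single group cannot suffice, however large it is.

## 5. Numerical Illustration

Take $n=4$, $k=2$ and a binary outcome. The table gives exact moments for three structures. In each, the observed risk is $0.42$ among the exposed and $0.58$ among the unexposed, and $c_1=c_0=0.0016$. In the first row, $\Theta=\pm0.04$ with equal probability. The third moment is the mean product of the centered outcomes of two exposed subjects and one unexposed subject.

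| Structure | Risk if exposed | Risk if unexposed | Direct effect | Cross-arm covariance | Third moment |
|---|---|---|---|---|---|
| Group effects only | $0.42+\Theta$ | $0.58+\Theta$ | $-0.16$ | $0.0016$ | $0$ |
| Low risk first | $0.30+0.4V$ | $0.30+0.4V$ | $0$ | $0.0024$ | $-2.74\times10^{-5}$ |
| High risk first | $0.54-0.4V$ | $0.86-0.4V$ | $-0.32$ | $0.0024$ | $2.74\times10^{-5}$ |

Under selection, the cross-arm covariance is $\sigma_1=3/2$ times $(c_0c_1)^{1/2}$. By the Cauchy–Schwarz inequality, group effects alone cannot produce a ratio above one. The third moment then distinguishes the two directions of selection. These binary structures are not complete, but they show the two features of the data on which Theorem 1 rests.

## 6. Discussion

Rationing a fixed number of slots creates chance variation in who is exposed while holding the proportion exposed constant. Under completeness, this variation identifies causal effects even though neither the priority nor the cutoff is observed.

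The approach has limitations. Capacity may depend on the group state, but must not respond to the particular subjects who arrive. Subjects must be i.i.d. given that state and ranked by individual scores. Completeness is a substantive assumption, and we give no test of it.

Identification also does not guarantee precision. The estimator in Theorem 4 solves an infinite-dimensional linear program, and we have proved no rate for it. The small third moments in Section 5 and the lower bound in Theorem 5 suggest that many groups will be needed in practice. Rates under quantitative forms of completeness remain open.

## Appendix A. Examples Satisfying Assumption 1

Completeness is unchanged by one-to-one rescaling of the records. Completeness for $\Theta$ implies completeness for $\Lambda$, which is a function of $\Theta$. In both examples, $\phi_a$ is one-to-one, and $\varepsilon^a$ is independent of $(\Theta,V)$ with a characteristic function that has no zeros.

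*Additive noise.* Let $X^a=\phi_a(\Theta,V)+\varepsilon^a$. If $E(u\mid X^a)=0$, then

$$
E\{ue^{i\omega\cdot\phi_a}\}\,E\{e^{i\omega\cdot\varepsilon^a}\}=0\quad\text{for all }\omega.
$$

Uniqueness of Fourier transforms gives $E(u\mid\phi_a)=0$, so $u=0$. Assumption 1 holds with $r=1$.

*Varying case mix.* Let $Z_i\mid\Theta\sim N(\Theta,1)$, where $\Theta$ has any law $\rho$ on the real line. Let $Y^a=\phi_a(Z)+\varepsilon^a$, with no covariates. For $r=2$, write $u$ as a function of $\{\Theta,\max(Z_1,Z_2)\}$. If $E(u\mid Y^1_1,Y^1_2)=0$, the same argument gives $E(u\mid Z_1,Z_2)=0$. Hence

$$
\int u(\theta,z_1)e^{\theta(z_1+z_2)-\theta^2}\,d\rho(\theta)=0\quad\text{for almost all }z_2<z_1.
$$

For almost every $z_1$, this is a Laplace transform that vanishes on a half-line, so $u=0$. The unexposed arm is symmetric.

## Appendix B. Proofs

### B.1 Preliminaries

For a bounded function $f$ of $s$ records, let

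$$
m_f(\lambda,t)=E\{f(X^1_1,\dots,X_s^1)\mid\Lambda=\lambda,\ \max_{i\le s}V_i=t\}.
$$

The maximum has density $st^{s-1}$, so

$$
t^sp_f(\lambda,t)=\int_0^tm_f(\lambda,v)\,sv^{s-1}dv,\qquad tp_f'=s(m_f-p_f).\tag{5}
$$

Thus $p_f$ and $tp_f'$ are bounded. Likewise, $q_g$ and $(1-t)q_g'$ are bounded. If $f$ is a product of functions of disjoint sets of records, then $p_f$ is the product of the corresponding functions $p$, by conditional independence. The same holds for $q_g$.

*Proof of Lemma 1.* By exchangeability,

$$
\mathbb P_M(FG)=\binom nkE\left[F(X^1_1,\dots,X^1_k)\,G(X^0_{k+1},\dots,X^0_n)\,I\{\max_{i\le k}V_i<\min_{i>k}V_i\}\right].
$$

Conditioning on $\Lambda$ and the maximum gives

$$
\binom nkE\int_0^1m_F\,q_G\,kt^{k-1}(1-t)^\ell\,dt=\langle m_F,q_G\rangle_0.
$$

By (5) with $s=k$, we have $m_F=Dp_F$. Conditioning on the minimum instead gives the second expression in (2). ∎

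Let $p$ and $q$ be bounded, locally absolutely continuous functions on $(0,1)$, with $tp'$ and $(1-t)q'$ bounded. Then

$$
\int(Dp)\,q\,d\beta_0-\int p\,(D^*q)\,d\beta_1=\binom nk\int_0^1\{t^k(1-t)^\ell pq\}'\,dt=0.\tag{6}
$$

Apply (6) to the pairs $(p^2,1)$ and $(1,q^2)$. Since $D(p^2)=2pDp-p^2$, and similarly for $D^*$, we obtain

$$
\|Dp-p\|_0^2=\|Dp\|_0^2-\|p\|_1^2,\qquad\|D^*q-q\|_1^2=\|D^*q\|_1^2-\|q\|_0^2.\tag{7}
$$

Let $P_j$ and $Q_j$ be the orthonormal (Jacobi) polynomials for $\beta_1$ and $\beta_0$, respectively, with positive leading coefficients. On polynomials of degree $j$, the operators $D$ and $D^*$ preserve the degree and multiply the leading coefficient by $1+j/k$ and $1+j/\ell$. By (6), $DP_j$ and $D^*Q_j$ are orthogonal to all polynomials of lower degree. They are therefore multiples of $Q_j$ and $P_j$, and (6) shows that the two multipliers agree. This gives the classical relations

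$$
DP_j=\sigma_jQ_j,\qquad D^*Q_j=\sigma_jP_j,\tag{8}
$$

with $\sigma_j$ as in (3).

Let $\mathcal F$ be the polynomials on $\mathcal X^r$. For $f\in\mathcal F$, define the coefficient functions

$$
b^1_{fj}(\lambda)=\int p_f(\lambda,t)P_j(t)\,d\beta_1(t),\qquad b^0_{fj}(\lambda)=\int q_f(\lambda,t)Q_j(t)\,d\beta_0(t).
$$

For fixed $t\in(0,1)$, both $p_f(\cdot,t)$ and $q_f(\cdot,t)$ are continuous on $\mathcal L$, since $V$ has no atoms. The coefficient functions are therefore continuous, by dominated convergence.

They also separate the points of $\mathcal L$. Indeed, they determine $p_f(\lambda,\cdot)$ and $q_f(\lambda,\cdot)$ for every polynomial $f$ of one record. Hence they determine all integrals $\int fI\{v\le t\}\,d\lambda^1$ and $\int fI\{v>t\}\,d\lambda^0$.

**Lemma 2.** *Suppose Assumption 1 holds and $r\le\min(k,\ell)$. For each $h\in L^2(M)$ and $j\ge0$, there are sequences of $f$ and $g$ in $\mathcal F$ along which*

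$$
(p_f,Dp_f)\to(hP_j,\sigma_jhQ_j)\ \text{ in }H_1\times H_0,
$$

$$
(q_g,D^*q_g)\to(hQ_j,\sigma_jhP_j)\ \text{ in }H_0\times H_1.
$$

*In particular, each of these four families is dense in its space.*

*Proof.* Let $H=L^2(M\otimes rt^{r-1}dt)$. If $u\in H$ is orthogonal to $m_f$ for every $f\in\mathcal F$, then $E(u\mid X^1_1,\dots,X_r^1)=0$, because polynomials determine finite signed measures on a cube. By Assumption 1, the functions $m_f$ are dense in $H$.

Choose $f$ so that $m_f\to h(P_j+tP_j'/r)$ in $H$. In the variable $t^r$, the map $m_f\mapsto p_f$ in (5) is Hardy's averaging operator, which has norm at most two on $L^2$. It sends $P_j+tP_j'/r$ to $P_j$. Hence, in $H$,

$$
p_f\to hP_j,\qquad Dp_f=p_f+\frac rk(m_f-p_f)\to hDP_j=\sigma_jhQ_j.
$$

Both beta densities are bounded by a multiple of $t^{r-1}$, so the convergence also holds in $H_0$ and $H_1$. The argument for $g$ is symmetric. ∎

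### B.2 Proof of Theorems 1(a) and 2

Replacing $V$ by $1-V$ and exchanging the arms if necessary, assume $k\ge\ell\ge2r$. Let $M$ satisfy Assumption 1, and let $\tilde M$ be any structure with the same observed law. Put $\tilde H_a=L^2(\tilde M\otimes\beta_a)$. We write $\tilde p_f$ and $\tilde q_g$ for $p_f$ and $q_g$ regarded as elements of these spaces. Throughout, $f,g\in\mathcal F$.

*Step 1: The selection index of $\tilde M$ is at least that of $M$.* Each arm contains two disjoint sets of $r$ records. By Lemma 1, the observed law therefore determines

$$
\langle p_f,p_g\rangle_1,\qquad\langle q_f,q_g\rangle_0,\qquad\langle Dp_f,q_g\rangle_0=\langle p_f,D^*q_g\rangle_1.
$$

By the first two quantities and Lemma 2, the maps $p_f\mapsto\tilde p_f$ and $q_g\mapsto\tilde q_g$ extend to linear isometries

$$
R_1:H_1\to\tilde H_1,\qquad R_0:H_0\to\tilde H_0.
$$

Both fix the constant one, so both preserve integrals. The third quantity gives $R_0^*D\tilde p_f=Dp_f$ and $R_1^*D^*\tilde q_g=D^*q_g$. Since $R_aR_a^*$ is an orthogonal projection, Pythagoras' theorem and (7) yield

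$$
\mathcal S(\tilde M)-\mathcal S(M)=\sum_s2^{-s}\left\{\|D\tilde p_{f_s}-R_0Dp_{f_s}\|_0^2+\|D^*\tilde q_{f_s}-R_1D^*q_{f_s}\|_1^2\right\}\ge0.\tag{9}
$$

If $\tilde M$ also satisfies Assumption 1, exchanging the two structures shows that equality holds in (9). For both theorems, it therefore remains to prove that equality in (9) implies $\tilde M=M$, provided that $\tilde M$ satisfies Assumption 1 or $k\ge3r$. Assume equality from now on. By linearity,

$$
D\tilde p_f=R_0Dp_f,\qquad D^*\tilde q_g=R_1D^*q_g\qquad(f,g\in\mathcal F).\tag{10}
$$

*Step 2: The isometries preserve the degree in the cutoff.* Fix $h\in L^2(M)$ and $j\ge0$. Define elements of $L^2(\tilde M)$ by

$$
x_i=\int R_1(hP_j)\,P_i\,d\beta_1,\qquad y_i=\int R_0(hQ_j)\,Q_i\,d\beta_0.
$$

Equations (6), (8) and (10) give

$$
\int(R_0Dp_f)\,Q_i\,d\beta_0=\sigma_i\int(R_1p_f)\,P_i\,d\beta_1.
$$

Passing to the limit along the sequence in Lemma 2 gives $\sigma_jy_i=\sigma_ix_i$. The same argument for $q_g$ gives $\sigma_jx_i=\sigma_iy_i$.

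The $\sigma_i$ are positive and distinct. Thus $x_i=y_i=0$ for $i\ne j$, and $x_j=y_j$. Since the polynomials form orthonormal bases, there are linear isometries $\Phi_j:L^2(M)\to L^2(\tilde M)$ with

$$
R_1(hP_j)=(\Phi_jh)P_j,\qquad R_0(hQ_j)=(\Phi_jh)Q_j.\tag{11}
$$

*Step 3: $R_1$ is multiplicative.* Let $p_1,\dots,p_s$ belong to $\{p_f:f\in\mathcal F\}$, with $sr\le k$. Lemma 1 and (10) give

$$
\langle\tilde p_1\cdots\tilde p_s,R_1D^*q_g\rangle_1=\langle p_1\cdots p_s,D^*q_g\rangle_1.
$$

The functions $D^*q_g$ are dense in $H_1$, so

$$
R_1^*(\tilde p_1\cdots\tilde p_s)=p_1\cdots p_s.\tag{12}
$$

Taking $s=2$ shows that $R_1(p_1p_2)$ is the projection of $\tilde p_1\tilde p_2$ onto the range of $R_1$. If $\tilde M$ satisfies Assumption 1, that range is all of $\tilde H_1$, by Lemma 2. If instead $k\ge3r$, then (12) with $s=3$ gives

$$
\|\tilde p_1\tilde p_2\|_1^2=\langle\tilde p_1^2\tilde p_2,R_1p_2\rangle_1=\|p_1p_2\|_1^2,
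$$

so the projection loses no norm. In either case, $R_1(p_1p_2)=\tilde p_1\tilde p_2$.

Let $p_1\to u$ in $H_1$. Since $p_2$ and $\tilde p_2$ are bounded, $R_1(up_2)=(R_1u)\tilde p_2$. Now take $u$ bounded and let $p_2\to v$ in $H_1$. The left side converges in $L^2$ and the right side in $L^1$. Therefore

$$
R_1(uv)=(R_1u)(R_1v)\quad\text{for bounded }u\text{ and all }v\in H_1.\tag{13}
$$

*Step 4: $R_1$ fixes the cutoff.* Put $z=\Phi_11$. By (11) and (13), $R_1(P_1^s)=z^sP_1^s$ for every positive integer $s$. Since $R_1$ preserves integrals,

$$
\int z^s\,d\tilde M\int P_1^s\,d\beta_1=\int P_1^s\,d\beta_1.
$$

The law $\mathrm{Beta}(k+1,\ell)$ has nonzero skewness, because $k+1>\ell$. Hence $\int z^s\,d\tilde M=1$ for $s=2,3,4$.

It follows that $\int z^2(z-1)^2\,d\tilde M=0$, so $z\in\{0,1\}$ a.s. Since $\int z^2\,d\tilde M=1$, we have $z=1$ a.s. Thus $R_1$ fixes $P_1$, and by (13) it fixes every polynomial in $t$. Consequently,

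$$
(\Phi_jh)P_j=R_1(hP_j)=(R_1h)P_j=(\Phi_0h)P_j.
$$

All the $\Phi_j$ therefore equal one map $\Phi$. This map preserves integrals, and it preserves products of bounded functions.

*Step 5: The structures agree.* Expand the identities $R_1p_f=\tilde p_f$ and $R_0q_f=\tilde q_f$ using (11). They say that $\Phi$ sends each coefficient function $b^a_{fj}$ in $L^2(M)$ to the same function in $L^2(\tilde M)$.

Every finite product of coefficient functions thus has the same integral under $M$ and $\tilde M$. These functions are continuous, include the constant one, and separate the points of the compact space $\mathcal L$. The Stone–Weierstrass theorem gives $M=\tilde M$. ∎

### B.3 Proof of Theorem 1(b)

By symmetry, take $k=1$. Let any covariates be constant. Let $e_j$ be the shifted Legendre polynomials on $[0,1]$, so that $|e_j|\le1$ and $e_1(y)=2y-1$. Fix $0<\delta<1/(2n+1)$, and put

$$
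\varphi_+(s,y)=1+\delta\sum_{j\ge1}2^{-j}s^je_j(y),\qquad\varphi_-(s,y)=\varphi_+(1-s,y).
$$

Both are densities in $y$, with $|\varphi_\pm-1|\le\delta$ and $|\partial_s\varphi_\pm|\le2\delta$.

Write $s=s(t)=1-(1-t)^n$. For each sign, define a homogeneous structure by giving $Y^1$ and $Y^0$, conditional on $V=t$, the respective densities

$$
\varphi_\pm(s,y)\qquad\text{and}\qquad\varphi_\pm(s,y)-n(1-s)\partial_s\varphi_\pm(s,y).
$$

The second is positive and integrates to one. It equals $-\partial_t[(1-t)\varphi_\pm\{s(t),y\}]$, so the density of $Y^0$ given $V>t$ is $\varphi_\pm\{s(t),y\}$.

The variable $s(V_{(1)})$ is uniform. The observed density is therefore

$$
\int_0^1\prod_{i=1}^n\varphi_\pm(s,y_i)\,ds,
$$

which is the same for both signs.

In both structures and both arms, $E\{e_j(Y^a)\mid V\}$ is a polynomial in $s(V)$ of degree exactly $j$. These functions span a dense subspace of $L^2[0,1]$, so Assumption 1 holds with $r=1$.

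Finally, $\varphi_+(s,\cdot)$ has mean $1/2+\delta s/12$. Also $E\{s(V)\}=n/(n+1)$, and the marginal density of $Y^0$ is $\varphi_\pm(0,\cdot)$. The two direct effects are thus $\pm\delta n/\{12(n+1)\}$. ∎

### B.4 Proof of Corollary 1

Let $\Lambda_{(k)}$ be the pair of counterfactual laws at capacity $k$. It is a function of $\Theta$, and $\Gamma$ is a function of it. Theorem 1 identifies the law of $\Lambda_{(k)}$ given $K=k$.

Averaging over $k$ identifies the law of $\Gamma$. We also obtain the law of $\Lambda_{(k)}$ given $\Gamma$ and $K=k$. By conditional independence and positivity, this equals its law given $\Gamma$ alone. Integrating over $\Gamma$ gives the population law of $\Lambda_{(k)}$, which determines the stated parameters. ∎

### B.5 Proof of Theorem 3

Let $p=p_f$ and $q=q_f$ for $f(w,y)=y$. Let $T\sim\beta_1$ be independent of $\Lambda$. By Lemma 1, $p(\Lambda,T)$ has mean $\nu_1$ and variance $c_1$. Moreover,

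$$
\psi^1=E\{p(\Lambda,1)\},\qquad|p(\lambda,1)-p(\lambda,t)|\le1-t.
$$

The event $V_{(k+1)}>1-\eta$ occurs when at least $\ell$ of the $V_i$ exceed $1-\eta$. Hence, for $0<\eta\le1$,

$$
\eta^\ell\le\Pr(T>1-\eta)\le\binom nk\eta^\ell.
$$

Conditioning on $T>1-\eta$ and using the Cauchy–Schwarz inequality gives

$$
|\psi^1-\nu_1|\le\eta+(c_1/\eta^\ell)^{1/2}.
$$

Take $\eta=c_1^{1/(\ell+2)}$, or let $\eta\to0$ if $c_1=0$.

For sharpness, let $Y^1=I\{V>1-\eta\}$. Then $\psi^1=\eta$ and $0\le p(t)\le\eta I\{t>1-\eta\}$. As $\eta\to0$, we have $\nu_1=O(\eta^{\ell+1})$ and $c_1=O(\eta^{\ell+2})$, which rules out a larger exponent. The unexposed arm is symmetric.

For the last claim, the conditional means of $Y^1$ and $Y^0$ given $\Lambda$ and $V=t$ are $(tp)'$ and $-\{(1-t)q\}'$. The subject ranked $k+1$ has $V\sim\beta_1$. Integration by parts gives $\tau=\langle p,w_1\rangle_1-\langle q,w_0\rangle_0$, where

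$$
w_1(t)=-k+(\ell-1)\frac t{1-t},\qquad w_0(t)=\ell-\frac{\ell(\ell-1)}k\,\frac t{1-t}.
$$

Each $w_a$ has mean one under $\beta_a$. The variances of $w_1$ and $w_0$ are $n(k+1)/(\ell-2)$ and $n(\ell-1)/k$, respectively. The Cauchy–Schwarz inequality completes the proof. ∎

### B.6 Proof of Theorem 4

The set of structures is weakly compact. For each $s$, the map $N\mapsto\mathbb P_NF_s$ is continuous. Indeed, the integrand in the first display of the proof of Lemma 1 is then bounded, and is discontinuous only at ties among the $V_i$. Ties have probability zero under every $\lambda$.

By (6)–(8) and Parseval's identity, $\mathcal S(N)=\int S\,dN$, where

$$
S(\lambda)=\sum_s2^{-s}\sum_j(\sigma_j^2-1)\left\{b^1_{f_sj}(\lambda)^2+b^0_{f_sj}(\lambda)^2\right\}.
$$

The function $S$ is bounded, by (5). It is lower semicontinuous, being a sum of nonnegative continuous functions. Thus $\mathcal S$ is lower semicontinuous, and a minimizer exists whenever (4) is feasible.

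Let $M_J$ be the empirical law of $\Lambda_1,\dots,\Lambda_J$. For $N=M_J$, each difference in (4) is an average of martingale differences bounded by one. By Azuma's inequality, $M_J$ violates (4) with probability at most $2J\exp(-J^{1/3}/2)$. By the Borel–Cantelli lemma, $M_J$ is almost surely feasible for all large $J$.

The ergodic theorem gives $\mathcal S(M_J)\to\mathcal S(M)$, and $\mathbb P_{M_J}F_s\to\mathbb P_MF_s$ for every $s$, almost surely. On these events, every weak limit point $\tilde M$ of $\hat M_J$ satisfies

$$
\mathbb P_{\tilde M}=\mathbb P_M,\qquad\mathcal S(\tilde M)\le\mathcal S(M).
$$

Theorem 2 gives $\tilde M=M$. By compactness, $\hat M_J\to M$.

Each stated parameter is the integral of a bounded function of $\lambda$ that is continuous at $M$-almost every point. Its substitution estimator therefore converges. ∎

### B.7 Proof of Theorem 5

Put $\pi=k/n$ and let $T\sim\beta_1$. All constants depend only on $B$ and $\epsilon$.

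*Upper bound.* Here $p(t)=\int_0^1\mu_1(ut)\,du$. This function is Lipschitz. Its derivative $p'(t)=\{\mu_1(t)-p(t)\}/t$ is nonnegative, and is Lipschitz on $[\epsilon/2,1]$. Therefore

$$
|p(t)-p(\pi)-p'(\pi)(t-\pi)|\le C(t-\pi)^2\qquad(0\le t\le1).
$$

The beta moments satisfy

$$
ET=\pi+O(n^{-1}),\qquad\operatorname{var}T=\frac{\pi(1-\pi)}n+O(n^{-2}),\qquad E(T-\pi)^4=O(n^{-2}).
$$

Hence $\nu_1=p(\pi)+O(n^{-1})$ and $c_1^{1/2}=p'(\pi)\{\pi(1-\pi)/n\}^{1/2}+O(n^{-1})$. It follows that

$$
\nu_1+(nkc_1/\ell)^{1/2}=p(\pi)+\pi p'(\pi)+O(n^{-1/2})=\mu_1(\pi)+O(n^{-1/2}).
$$

Symmetrically, $\nu_0-(n\ell c_0/k)^{1/2}=\mu_0(\pi)+O(n^{-1/2})$. The Lipschitz condition also gives $\tau=\mu_1(\pi)-\mu_0(\pi)+O(n^{-1/2})$.

Given $V_{(k+1)}=t$, the exposed outcomes are i.i.d. with mean $p(t)$. Thus $\hat c_1$ is unbiased, and a group's exposed mean has fourth central moment $O(n^{-2})$. Each of the two terms in $\hat c_1$ consequently has variance $O(n^{-2}J^{-1})$. Therefore

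$$
E\left|(n\hat c_1^+)^{1/2}-(nc_1)^{1/2}\right|\le\{nE|\hat c_1-c_1|\}^{1/2}=O(J^{-1/4}).
$$

The same holds in the other arm, and $E|\hat\nu_a-\nu_a|\le J^{-1/2}$. This proves the upper bound.

*Lower bound.* Let $t_0=ET$, which is at least $\epsilon$. Take constant covariates, $Y^0=0$, and a binary $Y^1$ with

$$
\mu_1(v)=\tfrac12+\delta(v-t_0/2).
$$

Compare $\delta=0$ with $\delta=\min(B,1/2)J^{-1/4}$. Both structures lie in $\mathcal C_B$, and their values of $\tau$ differ by $\delta t_0/2$.

Since $p(t)=1/2+\delta(t-t_0)/2$, the chi-squared divergence for one group satisfies

$$
1+\chi^2=E(1+\delta^2\xi_1\xi_2)^k\le E\exp(k\delta^2\xi_1\xi_2),
$$

where $\xi_1$ and $\xi_2$ are independent copies of $T-t_0$.

A centered $\mathrm{Beta}(a,b)$ variable has moment generating function at most $\exp[s^2/\{8(a+b+1)\}]$ for all real $s$ (Marchal and Arbel, 2017). So $Ee^{s\xi_i}\le e^{s^2/(8n)}$. Apply this first to $\xi_2$. Then apply it to $\xi_1$, using $e^{x^2/2}=Ee^{x\zeta}$ for a standard normal $\zeta$. This gives

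$$
1+\chi^2\le E\exp(n\delta^4\xi_1^2/8)\le(1-\delta^4/16)^{-1/2}\le e^{\delta^4/16}.
$$

For $J$ groups, the divergence is at most $e^{1/256}-1$, so the total variation distance is below $1/2$. Le Cam's two-point inequality gives a maximal risk of at least a constant multiple of $\delta t_0$, and hence at least $cJ^{-1/4}$. ∎
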